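\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\noi}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\eps}{\varepsilon}
\def \qed {\hfill \vrule height6pt width6pt depth0pt}

\title{The core of large oligopolies with boundedly rational firms: general demand and unequal costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noi We study the cooperative Cournot game of Lekeas $\&$ Stamatopoulos, in which a deviant coalition holds logit beliefs over the partitions of the outsiders. They find a non-empty core in large markets with linear demand and identical constant marginal costs. We allow any demand function that satisfies their standard assumptions, and firm-specific convex costs whose marginal cost starts at or above a level $c$ and rises at a bounded rate. The outcome depends on an index of how slowly the price falls to $c$. If the index is below the monopoly profit, the core is non-empty whenever enough firms have initial marginal cost close to $c$, regardless of the number and the cost levels of the others. If it is above, the core is empty for infinitely many market sizes, even with identical firms. The index is zero if $c>0$ or if inverse demand has bounded slope. For the demand $Q=1-p^b$ with zero cost, we also find the exact asymptotics, as $b\to\infty$, of the number of firms that a non-empty core requires.
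\end{abstract}

\vspace{0.2cm}\noi\hspace{0.83cm}{\small \emph{Keywords}: Core; Cournot market; probabilistic beliefs; asymmetric firms; random partitions}

\vspace{0.2cm}\noi\hspace{0.83cm}{\small \emph{JEL Classification}: C71, D43, L13}

\section{Introduction}
An industry-wide cartel can last only if its profit is divided so that no group of members prefers to leave. The divisions with this property form the core. What a group earns by leaving depends on how the remaining firms organize themselves, so the core is defined only after the beliefs of the group have been specified.

Most of the literature gives a deviant coalition a single conjecture. Under the $\gamma$-conjecture (Chander $\&$ Tulkens 1997) the outsiders break up into singletons. Non-emptiness of the $\gamma$-core has been established for various Cournot and aggregative games by Rajan (1989), Chander (2010), Lardon (2012) and Stamatopoulos (2018), the last two of which treat asymmetric players. Stamatopoulos (2016) shows that in linear aggregative games it is enough for a coalition with $s$ of the $n$ players to expect at least $n/s-1$ rival coalitions.

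Lekeas $\&$ Stamatopoulos (2011, 2014) argue that firms cannot predict the outsiders' partition, and let them assign probabilities to all partitions. The probabilities are uniform in the first paper and of logit form in the second, to which we refer as LS. Such beliefs make deviations more attractive than the $\gamma$-conjecture does. The main result of LS is that the core is nevertheless non-empty when there are many identical firms, marginal cost is constant and demand is linear. For the demand $Q=1-p^b$ they report numerical thresholds at fifteen further values of $b$. Later work carries probabilistic beliefs to symmetric aggregative games (Stamatopoulos 2019), to economies with environmental externalities (Stamatopoulos 2021) and to symmetric partition function games (Lekeas $\&$ Stamatopoulos 2026). These papers look for beliefs that produce a non-empty core. The last one, for example, restricts beliefs so that the worth of a coalition falls fast enough with $n$. To our knowledge, it has remained open which markets have a non-empty core under the logit beliefs themselves.

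We answer this question for large markets, apart from a boundary case. We keep the demand assumptions of LS and their definition of a coalition's worth through first-order conditions. Firms may have different convex costs, provided that marginal cost starts at or above a level $c$ and rises at a bounded rate. Let $\Qb$ be the output at which the price reaches $c$, and let $M$ be the monopoly profit at constant marginal cost $c$. The decisive quantity is
$$L^+=\limsup_{Q\uparrow\Qb}\ \Qb\,\big(p(Q)-c\big)\log\frac{\Qb}{\Qb-Q}$$
If $L^+<M$, there are numbers $r$ and $\eta>0$ such that the core is non-empty in every market in which at least $r$ firms have initial marginal cost at most $c+\eta$ (Proposition 1). The other firms may be as numerous and as inefficient as we like. The condition $L^+<M$ holds whenever $c>0$, and whenever inverse demand has bounded slope. If $L^+>M$, the core is empty for infinitely many $n$ even when the firms are identical (Proposition 2).

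The second result shows that a new method is needed. The argument of LS is an induction on $n$, whose step is presented as independent of demand.\footnote{We refer to the arXiv version. The step equates the worth of $s$ out of $n+1$ firms with the worth of $s-1$ out of $n$ firms, and so it does not cover $s=1$. Proposition 1 below recovers their statement for large $n$. We do not re-examine their numerical threshold $n=12$.} We exhibit a concave demand under which the core is empty for all large $n$, and another under which it switches between empty and non-empty infinitely often. In place of induction we construct a core allocation. It gives an equal amount to all sufficiently efficient firms, together with premia that depend on their cost ranks and on their market shares at a reference price.

We then turn to the demand $Q=1-p^b$ with zero cost. The core is non-empty in large markets for every $b>0$. As $b\to\infty$, the number of firms required is asymptotic to an explicit function of $b$, of size $b^{(1+o(1))b}$ (Proposition 3). Finally, for identical firms with constant marginal cost, we remove the concavity assumption from the stochastic dominance theorem of LS (Proposition 4).

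Section 2 describes the model. Section 3 contains the results on non-emptiness and section 4 the comparison of beliefs. Section 5 lists some open questions.

\section{The model}
The firms in $N=\{1,\dots,n\}$ sell a homogeneous good at the price $p(Q)$, where $Q$ is total output. Firm $i$ has cost function $C_i$. We fix numbers $c\in[0,p(0))$ and $\beta\geq0$.

\vsp\noi\emph{Assumptions}

\vspace{0.1cm}\noi\emph{A1. $p$ is continuous, positive on some interval $[0,Q_0)$ and zero on $[Q_0,\infty)$.}

\vspace{0.2cm}\noi\emph{A2. On $[0,Q_0)$, $p$ is twice continuously differentiable and $p'<0$.}

\vspace{0.2cm}\noi\emph{A3. On $[0,Q_0)$, $p'(Q)+Qp''(Q)<0$.}

\vspace{0.2cm}\noi\emph{A4. Each $C_i$ is convex and continuously differentiable, with $C_i(0)=0$ and $C_i'(q)\leq c_i+\beta q$, where $c_i=C_i'(0)$. The firms are numbered so that $c\leq c_1\leq\dots\leq c_n$.}

\vsp\noi A1--A3 are the assumptions of LS, with smoothness made explicit. Their costs are the case $\beta=0$ and $c_1=\dots=c_n=c$. A coalition $T$ divides its output among its members at least cost. The resulting cost function $C_T$ is convex, and its derivative is the smallest marginal cost of a member at the optimal division. Hence
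$$c_T\leq C_T'(q)\leq c_T+\beta q,\qquad\text{where } c_T=\min_{i\in T}c_i$$

Write $P=p-c$ and $\sigma=-p'$. Let $\Qb$ be the smallest zero of $P$, and let $M=\max_QQP(Q)$. By A3, $Q\sigma(Q)$ is increasing. It follows that $\sigma_0=\inf_{[0,\Qb)}\sigma$ is positive. We set $\rho=1+\beta/\sigma_0$, so that $\sigma+\beta\leq\rho\sigma$. Let $g(x)=P((1-x)\Qb)$ for $0\leq x\leq1$ and $g(x)=P(0)$ for $x>1$. Define
$$L^+=\limsup_{x\downarrow0}\Qb g(x)\log\frac1x,\qquad L^-=\liminf_{x\downarrow0}\Qb g(x)\log\frac1x$$

A deviant coalition $S$ with $s$ members faces $m=n-s$ outsiders, who can be partitioned in $B_m$ ways ($B_m$ is the Bell number). We call the members of a partition \emph{blocks}. Coalition $S$ assigns probability $f_S(\pi)$ to partition $\pi$. Under \emph{logit beliefs}, $f_S(\pi)$ is proportional to $e^{\Pi_\pi}$, where $\Pi_\pi$ is the total profit of the outsiders in the Cournot equilibrium among $S$ and the blocks of $\pi$. We shall mostly need only the following property, for a fixed $\Lambda\geq1$.

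\vsp\noi\emph{A5. $f_S(\pi)\leq\Lambda/B_m$ for all $S$ and $\pi$.}

\vsp\noi Logit beliefs satisfy A5 with $\Lambda=e^M$, since $0\leq\Pi_\pi\leq M$. Uniform beliefs satisfy it with $\Lambda=1$.

\subsection{Three examples}
In each example $c=0$ and $\Qb=1$, and $p$ is concave, so that A1--A3 hold.

\vspace{0.2cm}\noi\emph{Example 1.} Let $Q=1-p^b$ with $b\geq1$. Then $g(x)=x^{1/b}$ and $L^+=0$.

\vspace{0.2cm}\noi\emph{Example 2.} Let $p(Q)=1/(2-\log(1-Q))$. Then $L^+=L^-=1$, whereas $M\leq p(0)=1/2$.

\vspace{0.2cm}\noi\emph{Example 3.} Let $p(Q)=\sum_{k\geq1}\alpha_k\big(1-e^{-(1-Q)/\xi_k}\big)$, where $\alpha_k=(k!)^{-2}$ and $\xi_k=e^{-k/\alpha_k}$. The series can be differentiated termwise on $[0,1)$. We have $g(\xi_k)\geq\alpha_k/2$ and $g(\xi_k^2)\leq2\xi_k+2\alpha_{k+1}$. Since $\log(1/\xi_k)=k/\alpha_k$, it follows that $L^+=\infty$ and $L^-=0$.

\subsection{The game $(N,v)$}
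Coalition $S$ chooses an output $q$ without knowing $\pi$. Under partition $\pi$, each block $T$ chooses an output $y_T$, and total output is $Q_\pi=q+\sum_{T\in\pi}y_T$. The symbol $\E$ denotes expectation under $f_S$. Inside an expectation, $p$, $P$ and $\sigma$ are evaluated at $Q_\pi$. The outputs are the non-negative solution, with all $Q_\pi<\Qb$, of
\begin{align}
p(Q_\pi)-\sigma(Q_\pi)y_T&\leq C_T'(y_T),\quad\text{with equality if }y_T>0\label{focT}\\
\E p-q\,\E\sigma&\leq C_S'(q),\quad\text{with equality if }q>0\label{focS}
\end{align}
This solution exists and is unique (Lemma A1 in the Appendix).\footnote{LS define the worth of $S$ by these conditions. Any pure equilibrium in which the price exceeds $c$ under every partition satisfies them. Conversely, they give every block a best reply, and they give $S$ its best output among those that keep all prices positive. Like LS, we do not examine larger outputs of $S$.} The characteristic function is
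$$v(S)=q\,\E p-C_S(q),\qquad v(N)=\max_Q\{Qp(Q)-C_N(Q)\}\leq M$$
Write $x(S)=\sum_{i\in S}x_i$. The core $\mathcal{C}_f$ consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S$.

We record what (\ref{focT}), (\ref{focS}) and the convexity of costs imply. Each block $T$ earns at least $\sigma y_T^2$, and
\be\label{yT}\frac{(p-c_T)_+}{\sigma+\beta}\leq y_T\leq\frac{(p-c_T)_+}{\sigma}\ee
where $(\cdot)_+$ is the positive part. For the deviant coalition,
\be\label{qS}\frac{(\E p-c_S)_+}{\E\sigma+\beta}\leq q\leq\frac{(\E p-c_S)_+}{\E\sigma},\qquad q^2\,\E\sigma\leq v(S)\leq q(\E p-c_S)\ee

\section{Results}
We begin with three lemmas. The first two use A1--A4 and hold under any beliefs.

\vsp\noi\textbf{Lemma 1} \emph{Let $\gamma\geq c$.}

\noi\emph{(a) If $Q<\Qb$, $x>0$ and $(p(Q)-\gamma)_+\leq xQ\sigma(Q)$, then $(p(Q)-\gamma)_+\leq g(x)$.}

\noi\emph{(b) If at least $K\geq1$ blocks of $\pi$ have $c_T\leq\gamma$, then at $Q_\pi$}
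$$(p-\gamma)_+\leq\frac{\Qb(\sigma+\beta)}{K}\qquad\text{\emph{and}}\qquad(p-\gamma)_+\leq g(\rho/K)$$

\noi\textbf{Proof} (a) Let $Q'=(1-x)\Qb$. If $Q\geq Q'$, then $(p(Q)-\gamma)_+\leq P(Q)\leq g(x)$. If $Q<Q'$, the monotonicity of $Q\sigma(Q)$ gives
$$g(x)=\int_{Q'}^{\Qb}\sigma\ \geq\ Q'\sigma(Q')\log\frac1{1-x}\ \geq\ xQ\sigma(Q)$$
(b) Summing the lower bound in (\ref{yT}) over the $K$ blocks gives $(p-\gamma)_+\leq Q_\pi(\sigma+\beta)/K\leq(\rho/K)Q_\pi\sigma$. Now apply (a). \qed

\vsp\noi Let $\mu=(p(Q_\pi)-c_S)_+$ denote the margin of $S$ under $\pi$. Put $\eta_1=\sqrt{M\sigma_0}/2$ and $\delta=1/(4\rho^2+2)$.

\vsp\noi\textbf{Lemma 2} \emph{Let $S\neq N$.}

\noi\emph{(a) The worth $v(S)$ is non-negative, and it is at most each of $\E[\mu^2/\sigma]$, $\Qb\,\E P$ and $v(N)$.}

\noi\emph{(b) If some outsider $j$ has $c_j\leq c+\eta_1$, then $v(S)\leq(1-\delta)M$.}

\vspace{0.2cm}\noi\textbf{Proof} (a) By (\ref{qS}), $0\leq v(S)\leq\Qb\,\E P$. By (\ref{qS}) and the Cauchy--Schwarz inequality, $v(S)\leq(\E\mu)^2/\E\sigma\leq\E[\mu^2/\sigma]$. Under each partition the industry earns at most $v(N)$ and no block makes a loss, so $v(S)\leq v(N)$.

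(b) Let $U=\E[(P-\eta_1)_+^2/\sigma]$. By (\ref{yT}), the block that contains $j$ earns at least $U/\rho^2$ in expectation. Hence $U\leq\rho^2(M-v(S))$, and
$$v(S)\leq\E[P^2/\sigma]\leq2U+2\eta_1^2/\sigma_0\leq2\rho^2(M-v(S))+M/2$$
Rearranging gives the claim. \qed

\vsp\noi The third lemma concerns a uniformly random partition of $m$ elements. Let $J_m$ be its number of blocks, let $\E_0$ denote expectation, and put $\lambda_m=\E_0J_m-1$. Define $\kappa(m)>1$ by $\kappa(m)\log\kappa(m)=m$, so that $\kappa(m)\sim m/\log m$.

\vsp\noi\textbf{Lemma 3} \emph{Let $m\geq2$.}

\noi\emph{(a) We have $\kappa(m)-3\leq\lambda_m\leq\kappa(m)-1$. Two given elements share a block with probability $1/\lambda_m+O(\lambda_m^{-2})$.}

\noi\emph{(b) We have $\E_0(J_m-\lambda_m)^2\leq\lambda_m+1$ and $\E_0(\lambda_m/J_m-1)^2\leq5/\lambda_m$.}

\noi\emph{(c) Let $K$ be the number of blocks that meet a given set of $t\geq1$ elements. Then $K$ dominates $J_t$ at first order, and $\E_0[1/K-1/J_m]\leq1/t+O(\lambda_m^{-2})$.}

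\vsp\noi The proof is in the Appendix. By A5, $\E X\leq\Lambda\E_0X$ for every $X\geq0$. So if $J$ is the number of blocks formed by $m$ outsiders,
\be\label{conc}\E(J-\lambda_m)^2=O(\lambda_m),\qquad\E(\lambda_m/J-1)^2=O(1/\lambda_m)\ee
Next let $K$ be the number of blocks that meet a given set of at least $t\geq2$ outsiders. Then
\be\label{tail}\E[K^{-2}]=O(\lambda_t^{-2}),\qquad\E[K^{-1};K\leq\lambda_t/2]=O(\lambda_t^{-2}),\qquad\E g(\rho/K)\leq\theta_t\ee
where $\theta_t=\Lambda\E_0g(\rho/J_t)$ tends to $0$ as $t\to\infty$. Indeed, each of the three integrands is non-increasing in $K$, so Lemma 3(c) lets us replace $K$ by $J_t$ at the cost of a factor $\Lambda$. We then use Lemma 3(b) and, for the second bound, the inequality $\xi\leq2(\xi-1)^2$ for $\xi=\lambda_t/J_t\geq2$.

\subsection{The case $L^+<M$}
Our main result is the following.

\vsp\noi\textbf{Proposition 1} \emph{Assume A1--A5 and $L^+<M$. There are an integer $r$ and a number $\eta>0$, depending only on $p$, $c$, $\beta$ and $\Lambda$, such that $\mathcal{C}_f\neq\emptyset$ whenever $n\geq r$ and $c_r\leq c+\eta$.}

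\vspace{0.2cm}\noi\textbf{Proof} Fix $L$ with $L^+<L<M$. Choose $\eps>0$ so small that
\be\label{eps}7\Lambda\eps<\delta\qquad\text{and}\qquad(1-7\Lambda\eps)M>\frac{L}{(1-\eps)^2}\ee
In particular $\eps<1/42$. Next choose $\eta_0\in(0,\eta_1]$ and an integer $u\geq2$ such that $\Qb(\eta_0+\theta_u)\leq\eps M/2$. Finally we take $r$ large and $\eta=1/r$. Below, $o(\cdot)$ refers to $r\to\infty$, and all estimates are uniform in $n$, the costs, the beliefs and $S$.

Let $F=\{1,\dots,k\}$ be the set of firms with $c_i\leq c+\eta_0$, so that $k\geq r$. Put $t=\lfloor k^{1-\eps}\rfloor$. Since $\log(\lambda_t/2\rho)\sim\log t$ and $L>L^+$, for large $r$ we have
\be\label{key}\Qb\,g(2\rho/\lambda_t)\leq L/\log t\ee
This is the only use that we make of $L^+$.

\vspace{0.2cm}\noi\emph{Step 1: the allocation.} For $0<Q<\Qb$ let
$$z_i(Q)=\frac{(p(Q)-c_i)_+}{Q\sigma(Q)}$$
This is continuous in $Q$ and non-increasing in both $Q$ and $i$. The sum $\sum_{i\leq t}z_i(Q)$ tends to $\infty$ as $Q\to0$ and to $0$ as $Q\to\Qb$. Choose $Q^*$ at which it equals $8\rho$. Let $\omega_i=z_i(Q^*)/8\rho$ for $i\leq t$ and $\omega_i=0$ for $i>t$. These weights sum to one. With $\ell=\min(r,t)$ we have $\omega_\ell\leq1/\ell$, so Lemma 1(a) with $\gamma=c_\ell$ gives
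\be\label{ref}P(Q^*)\leq1/r+g(8\rho/\ell)=o(1)\ee
Define the premia
$$d_i=\eps M\omega_i+\frac{\eps M}{i\log k}\quad(i\leq t),\qquad d_i=\frac{4\Lambda M}{i\log k}\quad(t<i\leq k)$$
Their sum is at most $(2+4\Lambda)\eps M+o(1)$. The grand coalition can divide the output that attains $M$ equally among the first $r$ firms, so $v(N)\geq M-\Qb/r-\beta\Qb^2/2r$. Hence, for large $r$,
\be\label{base}x_0:=\frac1k\Big(v(N)-\sum_{i\leq k}d_i\Big)\geq(1-7\Lambda\eps)\frac Mk\geq\frac M{2k}\ee
Let $x_i=x_0+d_i$ for $i\in F$ and $x_i=0$ for $i\notin F$. Then $x(N)=v(N)$. We show that $x(S)\geq v(S)$ for every $S\neq N$.

\vspace{0.2cm}\noi\emph{Step 2: coalitions with no members or with much weight in $F$.} If $S\cap F=\emptyset$, the first $r$ firms are outsiders. Lemma 1(b) and (\ref{tail}) give $\E p\leq c+1/r+\theta_r<c+\eta_0<c_S$. So $q=0$ and $v(S)=0$.

If $F\subseteq S$, then $x(S)=v(N)\geq v(S)$. If $1\leq|F\setminus S|<u$, then by (\ref{eps}), (\ref{base}) and Lemma 2(b),
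$$x(S)\geq(k-u)x_0\geq(1-\delta)M\geq v(S)$$
If $|F\setminus S|\geq u$, then Lemma 2(a), Lemma 1(b) and (\ref{tail}) give $v(S)\leq\Qb(\eta_0+\theta_u)\leq\eps M/2$. This is at most $x(S)$ if $|S\cap F|\geq\eps k$, and also if $\omega(S)\geq1/2$.

It remains to treat coalitions with $0<|S\cap F|<\eps k$ and $\omega(S)<1/2$. Let $i\leq k$ be the smallest index in $S$. We shall prove that $v(S)\leq x_i$. Such a coalition faces $m\geq(1-\eps)k$ outsiders, so
\be\label{lam}\frac1{\lambda_m}\leq(1+o(1))\frac{\log k}{(1-\eps)k}\ee
Firms $1,\dots,i-1$ are outsiders and $c_S=c_i$. For $i\geq2$, let $K$ be the number of blocks that meet $\{1,\dots,i-1\}$. By Lemma 1(b), $\mu\leq g(\rho/K)$ and $\mu/\sigma\leq(\Qb/K)(1+\beta/\sigma)\leq\rho\Qb/K$. Therefore
\be\label{point}\frac{\mu^2}{\sigma}\leq\frac{\Qb}{K}\Big(\mu+\beta\frac\mu\sigma\Big)\leq\frac{\Qb\,g(\rho/K)}{K}+\frac{\beta\rho\Qb^2}{K^2}\ee

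\vspace{0.2cm}\noi\emph{Step 3: $i>t$.} We take expectations in (\ref{point}), separating the event $K\leq\lambda_t/2$ from its complement. By Lemma 2(a), (\ref{tail}) and (\ref{key}),
$$v(S)\leq\frac{L}{\log t}\,\E[1/K]+O(\lambda_t^{-2})$$
The last term is $o(1/k)$, because $\eps<1/2$. Since $1/K-1/J\geq0$, A5, Lemma 3(c) and (\ref{conc}) give
$$\E[1/K]\leq\E[1/J]+\frac{\Lambda}{i-1}+O(\lambda_m^{-2})\leq\frac{1+o(1)}{\lambda_m}+\frac{2\Lambda}{i}$$
Now use (\ref{lam}) and $\log t\sim(1-\eps)\log k$. For large $r$ we obtain
$$v(S)\leq\frac{L+o(1)}{(1-\eps)^2k}+\frac{4\Lambda M}{i\log k}\leq x_0+d_i$$
where the last inequality follows from (\ref{eps}) and (\ref{base}).

\vspace{0.2cm}\noi\emph{Step 4: $i\leq t$.} Let $W=\{1,\dots,t\}\setminus S$, so that $\omega(W)>1/2$. Call a member of $W$ \emph{crowded} if it shares a block with another member of $W$. By Lemma 3(a), A5 and (\ref{lam}), a given member is crowded with probability $O(t/\lambda_m)=O(k^{-\eps}\log k)$. Let $\mathcal{A}$ be the event that the crowded firms have total weight above $1/4$. By Markov's inequality, $\Pr(\mathcal{A})=O(k^{-\eps}\log k)$.

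Outside $\mathcal{A}$, the members of $W$ that are not crowded lie in distinct blocks and have total weight above $1/4$. We claim that then $Q_\pi\geq Q^*$. Otherwise (\ref{yT}) shows that $Q_\pi>0$, and that the block of each such firm $j$ produces at least $Q_\pi z_j(Q_\pi)/\rho\geq8\omega_jQ_\pi$. These blocks would together produce more than $2Q_\pi$, which is absurd. So outside $\mathcal{A}$, by (\ref{ref}) and for large $r$,
$$\frac{\mu^2}\sigma=\mu\,Q_\pi z_i(Q_\pi)\leq8\rho\Qb P(Q^*)\,\omega_i\leq\eps M\omega_i$$
To handle $\mathcal{A}$, note that $\big(\E[(\mu^2/\sigma)^2]\big)^{1/2}=O((\log k)/i)$. For $i\geq3$ this follows from (\ref{tail}), since (\ref{point}) gives $\mu^2/\sigma=O(1/K)$. For $i\leq2$ it follows from $\mu^2/\sigma\leq P(0)^2/\sigma_0$. By the Cauchy--Schwarz inequality, for large $r$,
$$\E[\mu^2/\sigma;\mathcal{A}]=O\Big(\frac{k^{-\eps/2}(\log k)^{3/2}}{i}\Big)\leq\frac{\eps M}{i\log k}$$
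Adding the two bounds and using Lemma 2(a), we get $v(S)\leq d_i\leq x_i$. \qed

\vsp\noi The equal part $x_0$ covers what a typical firm earns against about $k/\log k$ rival blocks. The premia deal with the most efficient firms, which can earn much more. Payments based on market shares have a precedent in the pro rata value that Lardon (2012) uses for the $\gamma$-core.

\vsp\noi\textbf{Corollary 1} \emph{Assume A1--A5. Suppose that $c>0$, or that $p(Q)=O((Q_0-Q)^\alpha)$ as $Q\uparrow Q_0$ for some $\alpha>0$. If $c_i=c$ for all $i$, then $\mathcal{C}_f\neq\emptyset$ for all sufficiently large $n$. The same holds almost surely if the initial marginal costs are drawn independently from a distribution whose support has minimum $c$.}

\vspace{0.2cm}\noi\textbf{Proof} If $c>0$, then $\Qb<Q_0$ and $g(x)=O(x)$. Otherwise $g(x)=O(x^\alpha)$. In both cases $L^+=0$. Under either hypothesis on costs, at least $r$ firms eventually have $c_i\leq c+\eta$. \qed

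\vsp\noi A large $n$ cannot replace the condition on $c_r$. Let $p=1-Q$, let beliefs be logit, and let marginal costs be constant, equal to $0$ for three firms and $1/2$ for the rest. The three efficient firms are jointly worth $1/4=v(N)$, so a core allocation gives the others nothing. Now consider one efficient firm together with all the inefficient ones. It expects its two rivals to merge with probability $1/(1+e^{1/72})>0.49$. Its worth is $(A/(1+A))^2$ with $A=\E[1/(J+1)]>0.415$, and this exceeds $1/12$. So the core is empty for every $n\geq3$.

\subsection{The case $L^+>M$}
The constant $M$ in Proposition 1 cannot be raised.

\vsp\noi\textbf{Proposition 2} \emph{Assume A1--A5 and $c_i=c$ for all $i$.}

\noi\emph{(a) If $L^+>M$, then $\mathcal{C}_f=\emptyset$ for infinitely many $n$.}

\noi\emph{(b) If $L^->M$, then $\mathcal{C}_f=\emptyset$ for all sufficiently large $n$.}

\noi\emph{(c) If $L^-<M$, then $\mathcal{C}_f\neq\emptyset$ for infinitely many $n$.}

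\vspace{0.2cm}\noi\textbf{Proof} We first note that if $\log(1/\xi_t)\sim\log t$, then the sequence $\Qb g(\xi_t)\log t$ has upper limit $L^+$ and lower limit $L^-$. Indeed, every small $x$ satisfies $\xi_{t+1}<x\leq\xi_t$ for some large $t$. Then $g(\xi_{t+1})\leq g(x)\leq g(\xi_t)$ and $\log(1/x)\sim\log t$.

For (c), take $L^-<L<M$ and repeat the proof of Proposition 1 with $r=k=n$. By the remark just made, (\ref{key}) holds for infinitely many $t$. Every large $t$ equals $\lfloor n^{1-\eps}\rfloor$ for some $n$, and the claim follows.

For (a) and (b), let $S=\{i\}$ and $\lambda=\lambda_{n-1}$, and fix $\eps\in(0,1/4)$. The estimates below are for $n\to\infty$ and are uniform in $i$. By (\ref{qS}), Lemma 1(b) and (\ref{tail}), $q\leq\E P/\sigma_0\leq\theta_{n-1}/\sigma_0$. So $q\leq\eps\Qb$ for large $n$. By (\ref{yT}), $\sigma(Q_\pi)(Q_\pi-q)\leq JP(Q_\pi)$. Hence
\be\label{slope}\sigma\leq\frac{JP}{(1-2\eps)\Qb}\qquad\text{whenever }Q_\pi>(1-\eps)\Qb\ee

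We bound the expected price from below. If $Q_\pi\leq(1-1/n)\Qb$, then $P\geq g(1/n)$. If $Q_\pi>(1-1/n)\Qb$ and $J\leq2\lambda$, then by A3 and (\ref{slope}),
$$g(1/n)-P=\int_{(1-1/n)\Qb}^{Q_\pi}\sigma\ \leq\ Q_\pi\sigma(Q_\pi)\log\frac n{n-1}\ \leq\ \frac{4\lambda}{n-1}P$$
Since $\lambda=o(n)$, and $\Pr(J\leq2\lambda)\to1$ by (\ref{conc}), we get $\E P\geq(1-o(1))g(1/n)$.

Next we bound the expected slope from above. The inequality $J\leq(1+\eps)\lambda+(J-\lambda)^2/(\eps\lambda)$ and (\ref{conc}) give $\E[JP]\leq(1+\eps)\lambda\,\E P+O(1)$. Also $\sigma$ is bounded on $[0,(1-\eps)\Qb]$. So by (\ref{slope}) there is a constant $D$, independent of $n$, such that
$$\frac{(\E\sigma+\beta)^2}{\E\sigma}\leq\E\sigma+2\beta+\frac{\beta^2}{\sigma_0}\leq A\,\E P+D,\qquad A=\frac{(1+\eps)\lambda}{(1-2\eps)\Qb}$$
Now (\ref{qS}) gives
$$v(\{i\})\geq q^2\,\E\sigma\geq\frac{(\E P)^2}{A\,\E P+D}\geq\frac{\E P}A-\frac D{A^2}$$
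Summing over $i$ and using $\lambda\sim n/\log n$, we obtain
$$\sum_{i\in N}v(\{i\})\geq(1-o(1))\frac{1-2\eps}{1+\eps}\,\Qb g(1/n)\log n-o(1)$$
For small $\eps$, the right side exceeds $M$ for infinitely many $n$ in case (a), and for all large $n$ in case (b). Since $v(N)\leq M$, the core is then empty. \qed

\vsp\noi Examples 2 and 3 now give the following.

\vsp\noi\textbf{Corollary 2} \emph{Let costs be zero and beliefs be logit. There is a concave inverse demand satisfying A1--A3 for which the core is empty for all large $n$. There is another for which the core is empty for infinitely many $n$ and non-empty for infinitely many $n$.}

\subsection{The family $Q=1-p^b$}
In this subsection every firm has cost $cq$, so $v(N)=M$. We consider demands for which $P^b$ is convex on $[0,\Qb]$. They include $Q=1-p^b$ with $c=0$, which violates A3 when $b<1$. We therefore drop A3. The results hold for $v$ computed from any solution of (\ref{focT}) and (\ref{focS}). For $Q=1-p^b$ the solution is unique, as the proof of the next lemma shows. Put $a=1/b$.

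\vsp\noi\textbf{Lemma 4} \emph{Assume A1 and A2, and let $P^b$ be convex. Under any beliefs and for $S\neq N$,}
$$v(S)\leq\frac M2\qquad\text{\emph{and}}\qquad\frac{v(S)}M\leq\E\Big[\Big(\frac{1+a}{J+a}\Big)^{1+a}\Big]$$
\emph{If $Q=1-p^b$ and $c=0$, then also}
$$\frac{v(S)}M\geq\Big(\frac{1+a}{\E J+1+a}\Big)^{1+a}$$

\noi\textbf{Proof} Each block produces $y=P/\sigma$, and $v(S)=(\E P)^2/\E\sigma\leq\E[Py]$. Since $\E[Py]\leq\E[JPy]\leq M-v(S)$, the first bound follows.

For the second we compare demand with a tangent curve, in the spirit of Anderson $\&$ Renault (2003). Fix $\pi$ and let $Z=Q_\pi+ay$. Convexity gives $P(\xi)^b\geq P(Q_\pi)^b(Z-\xi)/(ay)$ for $\xi\in[0,\Qb]$, and in particular $Z\leq\Qb$. Take $\xi=Z/(1+a)$. Since $Z\geq(J+a)y$,
$$M\geq\xi P(\xi)\geq P(Q_\pi)\,y\Big(\frac{Z}{(1+a)y}\Big)^{1+a}\geq P(Q_\pi)\,y\Big(\frac{J+a}{1+a}\Big)^{1+a}$$
Together with $v(S)\leq\E[Py]$, this proves the second bound.

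For $Q=1-p^b$ we have $M=a^a/(1+a)^{1+a}$. As in LS, the first-order conditions give
$$y=\frac{1-q}{J+a},\qquad P=(ay)^a,\qquad\frac q{1-q}=\frac{\E(J+a)^{-a}}{\E(J+a)^{1-a}}$$
Let $\nu=\E J+a$. The last ratio is at most $1/(1+a)$. It is at least $1/\nu$, because $J+a$ and $(J+a)^{-a}$ have non-positive covariance. So $1/(\nu+1)\leq q\leq1/(2+a)$, and on this range $q(1-q)^a$ is increasing. By Jensen's inequality,
$$v(S)=a^aq(1-q)^a\,\E(J+a)^{-a}\geq a^a(\nu+1)^{-1-a}$$
This is the third bound. \qed

\vsp\noi Define the concave function
$$h(w)=\log w-aw+(1+a)\log(1+a),\qquad w>0$$
It is positive at its maximizer $w=b$. Let $w_b$ be its larger root, and put
$$n^*(b)=w_be^{w_b}=\big((1+1/b)\,w_b\big)^{b+1}$$
As $b\to\infty$, both $w_b$ and $\log n^*(b)$ are asymptotic to $b\log b$.

\vsp\noi\textbf{Proposition 3} \emph{Let every firm have cost $cq$. Assume A1, A2 and A5, and let $P^b$ be convex on $[0,\Qb]$ for some $b>0$.}

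\noi\emph{(a) The core is non-empty for all $n$ above a bound that depends only on $b$ and $\Lambda$.}

\noi\emph{(b) Let $\eps\in(0,1)$, and let $b$ exceed a bound that depends only on $\eps$ and $\Lambda$. Then $\mathcal{C}_f\neq\emptyset$ for all $n\geq(1+\eps)n^*(b)$. If moreover $Q=1-p^b$, $c=0$ and beliefs are logit, then $\mathcal{C}_f=\emptyset$ for $3\leq n\leq(1-\eps)n^*(b)$.}

\vspace{0.2cm}\noi\textbf{Proof} If $b<1$, convexity of $P^b$ implies convexity of $P$. So we may assume $b\geq1$, that is, $a\leq1$. By (\ref{conc}),
$$\E J^{-1-a}\leq(\E J^{-2})^{(1+a)/2}\leq\big(1+O(\lambda_m^{-1/2})\big)\lambda_m^{-1-a},\qquad\E J\leq\lambda_m+O(\lambda_m^{1/2})$$
Lemmas 3(a) and 4 then give, for large $m$ and uniformly in $a\leq1$,
\be\label{asym}\frac{v(S)}M\leq\big(1+O(\kappa(m)^{-1/2})\big)\Big(\frac{1+a}{\kappa(m)}\Big)^{1+a}\ee
For $Q=1-p^b$ the reverse inequality holds as well, with an error of the same order. In that case $M\leq1$, so logit beliefs satisfy A5 with $\Lambda=e$.

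(a) Consider the equal split. By Lemma 4, no coalition with $s\geq n/2$ blocks it. If $s<n/2$, then $m>n/2$ and the right side of (\ref{asym}) is $o(1/n)$.

(b) Write $n=we^w$, so that $\kappa(n)=e^w$ and $n\big((1+a)/\kappa(n)\big)^{1+a}=e^{h(w)}$. Since $|\kappa(n)-\kappa(n-1)|\leq1$, (\ref{asym}) yields
\be\label{single}\log\frac{n\,v(\{i\})}M\leq h(w)+O(e^{-w/2})\ee
and for $Q=1-p^b$ the two sides differ by $O(e^{-w/2})$. Take $b$ so large that $w_b>2b$. For $w\geq2b$ we have $h'(w)\leq-1/(2b)$, and the error term is $O(e^{-b})$.

Suppose that $n\geq(1+\eps)n^*(b)$. Then $w\geq w_b+\eps/4$, so $h(w)\leq-\eps/(8b)$. By (\ref{single}), no single firm blocks the equal split when $b$ is large. Coalitions with $s\geq n/2$ do not block it either. Let $2\leq s<n/2$. Since $\kappa(m)/m$ is decreasing, $\kappa(n-s)\geq(1-s/n)\kappa(n)$. So, as $b\to\infty$, (\ref{asym}) gives
$$\frac{n\,v(S)}M\leq(1+o(1))(1-s/n)^{-2}$$
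The right side is $1+o(1)$ for $s\leq4$ and at most $4+o(1)$ for $s\geq5$. It is therefore below $s$, and the equal split is in the core.

Now let $Q=1-p^b$ and $3\leq n\leq(1-\eps)n^*(b)$. We show that $n\,v(\{i\})>M$. If $w\geq2b$, then $w\leq w_b-\eps/2$ and $h(w)\geq\eps/(4b)$, which exceeds the error term. If $w\leq2b$, then $h(w)\geq\log w-2$. This exceeds the error term once $w$ is above an absolute constant. There remain finitely many $n\geq3$, in a set that does not depend on $b$. For each of them $\Pr(J=1)\geq\zeta:=1/(eB_{n-1})$, so $\E J\leq n-1-\zeta$. By Lemma 4, the lower limit of $n\,v(\{i\})/M$ as $b\to\infty$ is at least $n/(n-\zeta)>1$. \qed

\vsp\noi Thus, for large $b$, the demand $Q=1-p^b$ is asymptotically the worst case in its class. Although the statement is asymptotic, the formula is already close for small $b$. It gives $n^*(1.5)\approx49$ and $n^*(2)\approx212$, where LS report thresholds of $42$ and $205$.

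\section{First-order stochastic dominance}
We keep the cost $cq$ for every firm and restore A3. Beliefs then matter only through the distribution of $J$. LS show that shifting this distribution upward enlarges the core if $p$ is concave. Concavity is not needed. The final chain of inequalities below is theirs. The new point is that A3 alone orders the two outputs of the deviant coalition.

\vsp\noi\textbf{Proposition 4} \emph{Assume A1--A3 and let every firm have cost $cq$. If, for every $S$, the distribution of $J$ under $\hat f_S$ dominates that under $f_S$ at first order, then $\mathcal{C}_f\subseteq\mathcal{C}_{\hat f}$.}

\vspace{0.2cm}\noi\textbf{Proof} By A2 and A3, $p'(Q)+\xi p''(Q)<0$ for $0\leq\xi\leq Q$. Let $y(Q)=P(Q)/\sigma(Q)$. When $S$ produces $\xi$ and faces $j$ blocks, total output $Q_j(\xi)$ solves $Q/Q=\xi/Q+jy(Q)/Q$. The right side is decreasing in $Q$, so $Q_j(\xi)$ is increasing in $j$ and in $\xi$. The marginal profit $P(Q)-\xi\sigma(Q)$ is decreasing in $Q\geq\xi$. Its expectation at $Q_J(\xi)$ is therefore no larger under $\hat f_S$ than under $f_S$. Both expectations are decreasing in $\xi$ (proof of Lemma A1), so the outputs of $S$ satisfy $\hat q\leq q$.

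At $Q=Q_j(\xi)$ we have $y\leq Q$, and hence $y'=(p'+yp'')/\sigma<0$. So the outsiders' output $X_j(\xi)=jy(Q_j(\xi))$ is decreasing in $\xi$. Consequently
$$v(S)\geq\E\big[\hat qP(\hat q+X_J(q))\big]\geq\E\big[\hat qP(Q_J(\hat q))\big]\geq\hat\E\big[\hat qP(Q_J(\hat q))\big]=\hat v(S)$$
where hats refer to $\hat f_S$. The first inequality holds because $\xi\mapsto\E[\xi P(\xi+X_J(q))]$ is concave on $[0,q]$ with zero derivative at $q$. The second uses $X_J(q)\leq X_J(\hat q)$, and the third uses dominance. Since $\hat v(N)=v(N)$, the inclusion follows. \qed

\vsp\noi\textbf{Corollary 3} \emph{Assume A1--A3 and $L^+<M$, and let every firm have cost $cq$. For all sufficiently large $n$, the core is non-empty under all beliefs that dominate the logit beliefs at first order.}

\section{Conclusions}
Under the standard assumptions on demand, logit beliefs support the grand coalition in large markets if $L^+<M$, and they fail to do so for infinitely many market sizes if $L^+>M$. The positive result needs neither symmetry nor constant returns. It needs only that marginal costs rise at a bounded rate and that enough firms be nearly efficient.

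Several questions remain. We have not decided the boundary case $L^+=M$. The constants $r$ and $\eta$ of Proposition 1 come from an asymptotic argument, and their best values are unknown even for linear demand. Capacity constraints and fixed costs are excluded by A4, and it would be of interest to know whether a similar criterion holds when they are present.

\section*{Appendix}

\noi\textbf{Lemma A1} \emph{Under A1--A4 and any beliefs, the system (\ref{focT}), (\ref{focS}) has exactly one non-negative solution with all $Q_\pi<\Qb$.}

\vspace{0.2cm}\noi\textbf{Proof} We use the method of share functions (see, e.g., Cornes $\&$ Hartley 2005). For a given total $Q\in[0,\Qb)$, condition (\ref{focT}) has a unique solution $y_T(Q)$, which is continuous in $Q$. For $Q>0$ the share $\chi_T=y_T(Q)/Q$ satisfies $p(Q)\leq Q\sigma(Q)\chi_T+C_T'(Q\chi_T)$, with equality if $\chi_T>0$. By A2--A4, $\chi_T$ is non-increasing in $Q$, and strictly decreasing where it is positive. By (\ref{yT}), it tends to $0$ as $Q\to\Qb$.

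Fix $\pi$ and $q\in[0,\Qb)$. By the intermediate value theorem, the equation $Q=q+\sum_Ty_T(Q)$ has a solution in $[q,\Qb)$. A positive solution satisfies $q/Q+\sum_T\chi_T(Q)=1$, so there is at most one. Zero is a solution only if $q=0$ and all $y_T$ vanish identically, and then there is no positive solution. So the solution $Q_\pi(q)$ is unique. It is strictly increasing in $q$ and, by uniqueness, continuous.

For $q>0$ and $Q=Q_\pi(q)$ we have $q\sigma(Q)=(1-\sum_T\chi_T(Q))\,Q\sigma(Q)$, which is non-decreasing in $q$. Hence $\E p-q\,\E\sigma-C_S'(q)$ is continuous and strictly decreasing in $q$. It is at most $P(q)-q\sigma_0$, which is negative near $\Qb$. So exactly one $q$ satisfies (\ref{focS}). \qed

\vsp\noi\textbf{Proof of Lemma 3} (a) Estimates of this type are known; see Grunwald $\&$ Serafin (2024). We give a short proof. A new element can join a block or form its own, so $R:=B_{m+1}/B_m=\lambda_m+2$. Dobinski's formula states that $B_m=e^{-1}\sum_{x\geq1}x^m/x!$ for $m\geq1$. Let $X$ take the value $x\geq1$ with probability $x^m/(x!\,eB_m)$. Its mean is $R$. Shifting the index of summation shows that $(1+1/X)^m$ has mean at most $R$, and that $X(1-1/X)^m$ has mean $1$. Both functions are convex on $[1,\infty)$, so Jensen's inequality gives
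$$(1+1/R)^m\leq R,\qquad R(1-1/R)^m\leq1$$
Hence $m/(R+1)\leq\log R\leq m/(R-1)$. It follows that $R-1\leq\kappa(m)\leq R+1$, which is the first claim. It also holds for $m=1$. Two given elements share a block with probability $B_{m-1}/B_m=1/(\lambda_{m-1}+2)$. Since $0<\kappa'\leq1$, we have $\lambda_{m-1}=\lambda_m+O(1)$, and the second claim follows.

(b) Write $J=J_m$ and $\lambda=\lambda_m$. Harper (1967) proved that the polynomial $\E_0\xi^J$ has only real zeros. So $J-1$ is a sum of independent Bernoulli variables, with total mean $\lambda$. Its variance is at most $\lambda$, which gives the first bound. Moreover $\E_0\xi^{J-1}\leq e^{-\lambda(1-\xi)}$ for $\xi\in[0,1]$. Integrating this against $1-\xi$ and against $(1-\xi)^2/2$ gives
$$\E_0\frac1{J(J+1)}\leq\frac1{\lambda^2},\qquad\E_0\frac1{J(J+1)(J+2)}\leq\frac1{\lambda^3}$$
For $J\geq1$ we have
$$\frac1{J^2}\leq\frac1{J(J+1)}+\frac3{J(J+1)(J+2)}$$
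Since also $\E_0[1/J]\geq1/(\lambda+1)$, we obtain
$$\E_0(\lambda/J-1)^2\leq1+\frac3\lambda-\frac{2\lambda}{\lambda+1}+1\leq\frac5\lambda$$

(c) A partition of the $t$ given elements into $K$ blocks has $\sum_l\binom{m-t}{l}K^lB_{m-t-l}$ extensions to all $m$ elements, where $B_0=1$. This number is non-decreasing in $K$. So the distribution of $K$ is that of $J_t$ reweighted by a non-decreasing function, and first-order dominance follows. Finally, let $t_1,\dots,t_K$ be the numbers of given elements in the $K$ blocks. By the Cauchy--Schwarz inequality, $1/K\leq t^{-2}\sum_lt_l^2$. The sum counts the ordered pairs of given elements that share a block. Hence $\E_0[1/K]\leq1/t+B_{m-1}/B_m$. Now subtract $\E_0[1/J_m]\geq1/(\lambda_m+1)$ and use (a). \qed

\section*{References}
\begin{enumerate}[1.]

\item Anderson S.P. and R. Renault (2003) Efficiency and surplus bounds in Cournot competition, Journal of Economic Theory, 113, 253-264.

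\item Chander P. (2010) Cores of games with positive externalities, CORE Discussion Paper 2010/4.

\item Chander P. and H. Tulkens (1997) The core of an economy with multilateral environmental externalities, International Journal of Game Theory, 26, 379-401.

\item Cornes R. and R. Hartley (2005) Asymmetric contests with general technologies, Economic Theory, 26, 923-946.

\item Grunwald J. and G. Serafin (2024) Explicit bounds for Bell numbers and their ratios, arXiv:2408.14182.

\item Harper L.H. (1967) Stirling behavior is asymptotically normal, Annals of Mathematical Statistics, 38, 410-414.

\item Lardon A. (2012) The $\gamma$-core in Cournot oligopoly TU-games with capacity constraints, Theory and Decision, 72, 387-411.

\item Lekeas P.V. and G. Stamatopoulos (2011) Cooperative oligopoly games: a probabilistic approach, arXiv:1107.3197.

\item Lekeas P.V. and G. Stamatopoulos (2014) Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research, 223, 255-272; arXiv:1202.3885.

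\item Lekeas P.V. and G. Stamatopoulos (2026) Partition function form games with probabilistic beliefs, arXiv:2605.01521.

\item Rajan R. (1989) Endogenous coalition formation in cooperative oligopolies, International Economic Review, 30, 863-876.

\item Stamatopoulos G. (2016) The core of aggregative cooperative games with externalities, The B.E. Journal of Theoretical Economics, 16, 389-410.

\item Stamatopoulos G. (2018) On the $\gamma$-core of asymmetric aggregative games, MPRA Paper 88722.

\item Stamatopoulos G. (2019) Cooperative games with externalities and probabilistic coalitional beliefs, MPRA Paper 92862.

\item Stamatopoulos G. (2021) On the core of economies with multilateral environmental externalities, Journal of Public Economic Theory, 23, 158-171.

\end{enumerate}

\end{document}
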